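# Generalization Curves of $f$-Divergence Regularized Algorithms: Sharp Comparison Inequalities via Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error $\mathsf G(\lambda)$ of empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is studied as a function of the regularization factor $\lambda$. For every strictly convex and differentiable $f$, the best constants that compare two values of $\mathsf G$ in all learning problems are determined. No such $f$ makes $\mathsf G$ always monotone, and none yields finite constants in both directions. For the power divergence of order $\alpha$, all linear inequalities obeyed by $\mathsf G$ are identified. With $t=\lambda^{1/(\alpha-1)}$, the product $t\,\mathsf G$ is nondecreasing in $t$ if $\alpha\le2$ and $\alpha\ne1$. It has a nonnegative fractional derivative of order $3-\alpha$ if $2<\alpha<3$. Only $\mathsf G\ge0$ remains if $\alpha=1$ or $\alpha\ge3$. Finally, when $\dot f$ is concave, $\mathsf G$ can take arbitrary shapes on finite sets of factors if and only if a doubling condition fails.

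## I. Introduction

An ERM-$f$DR algorithm selects a probability measure over models by minimizing the expected empirical risk plus $\lambda$ times an $f$-divergence to a reference measure [2]–[5]. Daunas, Esnaola, Perlaza and Aminian [1] identified the normalization function of this problem with the solution to its dual. They also obtained an exact expression for the generalization error at each fixed $\lambda$, extending the one known for the Gibbs algorithm [6].

This paper asks how the values at different factors are related. If $\lambda$ is halved or doubled, by how much can the generalization error grow? Which functions of $\lambda$ can occur at all?

Earlier results leave these questions open. For the Gibbs algorithm, the expected empirical risk is monotone in $\lambda$ [7], and the generalization error has an upper bound of order $1/(\lambda n)$ for bounded losses and $n$ independent data points [8]. Neither fact compares the generalization error at two factors. Kaufman and Rosset [9] showed, for lasso and ridge regression, that more regularization can increase the gap between test and training errors. Chen, Min, Belkin and Karbasi [10] designed regression problems whose test error rises and falls in a prescribed pattern as the dimension grows. For ERM-$f$DR, the freedom to design such curves turns out to depend sharply on $f$.

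Section IV uses the dual problem to reduce inequalities between generalization errors to the monotonicity of a function of one real variable. Section V derives the best constants for two factors. For instance, in every learning problem with bounded risk,

- halving $\lambda$ at most doubles the generalization error under $\chi^2$ regularization;
- doubling $\lambda$ at most doubles it under reverse relative entropy regularization, and at most quadruples it under Hellinger regularization.

Section VI finds all linear inequalities for the power divergences. It also characterizes the functions $f$ with concave derivative that, like the one defining the Gibbs algorithm, allow arbitrary shapes.

## II. Preliminaries

Let $f:(0,\infty)\to\mathbb R$ be convex, with $f(1)=0$ and $f(0)\triangleq f(0^+)$. For probability measures $P\ll Q$, write $\mathsf D_f(P\|Q)=\int f(\mathrm dP/\mathrm dQ)\,\mathrm dQ$. The following assumption holds throughout.

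**(a)** On $(0,\infty)$, $f$ has a strictly increasing derivative $\dot f$, with $\dot f(1)=0$.

The condition $\dot f(1)=0$ is met by adding a multiple of $x-1$ to $f$, which leaves $\mathsf D_f$ unchanged. Let
$$\bar v\triangleq\lim_{x\to\infty}\dot f(x)\in(0,\infty],\qquad f^*(y)\triangleq\sup_{x\ge0}\,(xy-f(x)).$$
On $(-\infty,\bar v)$, the function $f^*$ has a continuous derivative $\phi$. It equals $\dot f^{-1}$ on the range of $\dot f$ and vanishes below that range. Thus $\phi(-\infty)=0$, $\phi(0)=1$, $\phi(\bar v^-)=\infty$, and $\phi$ is strictly increasing where it is positive. Set $\phi=\infty$ on $[\bar v,\infty)$. If $\dot f$ is concave, then $\phi$ is convex, and $\dot\phi$ denotes its right derivative.

**Definition 1 (Power divergence).** The power divergence of order $\alpha\neq1$ is given by $\dot f(x)=(x^{\alpha-1}-1)/(\alpha-1)$. In this case,
$$\phi(y)=(1+y/k)_+^{k}\quad\text{for }y<\bar v,\qquad k\triangleq\frac1{\alpha-1}.\tag{1}$$
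The order $\alpha=1$ is the relative entropy, for which $\phi(y)=e^y$.

## III. Problem Formulation

A *learning problem* consists of a set of models $\mathcal M$, a reference probability measure $Q$ on $\mathcal M$, a predictor $h$, a nonnegative loss $\ell$, and a probability measure $P_{\boldsymbol Z}$ on datasets $\boldsymbol z=((x_i,y_i))_{i=1}^n$. The data points need not be independent. The empirical risk and its mean are
$$\mathsf L_{\boldsymbol z}(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\ell(h(\boldsymbol\theta,x_i),y_i),\qquad \bar{\mathsf L}(\boldsymbol\theta)=\int\mathsf L_{\boldsymbol z}(\boldsymbol\theta)\,\mathrm dP_{\boldsymbol Z}(\boldsymbol z).$$
Every learning problem is required to satisfy the following assumption.

**(b)** The function $(\boldsymbol z,\boldsymbol\theta)\mapsto\mathsf L_{\boldsymbol z}(\boldsymbol\theta)$ is measurable and bounded.

For a bounded measurable $L:\mathcal M\to\mathbb R$, the ERM-$f$DR problem is
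$$\min_{P\ll Q}\ \int L\,\mathrm dP+\lambda\,\mathsf D_f(P\|Q).\tag{2}$$

**Definition 2 (Normalization function [1], [4]).** A factor $\lambda>0$ is *admissible* for $(Q,L)$ if there is a real $N_L(\lambda)$ such that the function
$$p_{L,\lambda}(x)\triangleq\phi\Big(-\frac{N_L(\lambda)+x}{\lambda}\Big),\qquad x\in\mathbb R,\tag{3}$$
satisfies $\int p_{L,\lambda}(L)\,\mathrm dQ=1$.

By the equality case of the Fenchel–Young inequality, $p_{L,\lambda}(L)$ is then the density of the unique solution to (2). In contrast with [1], this density is allowed to vanish, so that $\chi^2$ regularization is covered for every $\lambda$. The pair $(Q,L)$ is called *simple* if $L$ takes finitely many values.

**Lemma 1.** *The following statements hold.*

1. *If $\lambda$ is admissible for $L$ and $L'$, then $|N_L(\lambda)-N_{L'}(\lambda)|\le\|L-L'\|_\infty$. In particular, $N_L(\lambda)$ is unique.*
2. *If $\bar v=\infty$ or the pair is simple, then every factor is admissible and $N_L$ is continuous.*
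3. *If $\bar v<\infty$, then $N_L(\lambda)+\lambda\bar v$ is strictly increasing over the admissible factors.*

*Proof:* See Appendix A. ∎

A factor is admissible for a learning problem if it is admissible for $(Q,\mathsf L_{\boldsymbol z})$ for almost every $\boldsymbol z$.

**Definition 3 (Generalization curve).** At an admissible factor, the generalization error [1] of the ERM-$f$DR algorithm is
$$\mathsf G(\lambda)\triangleq\iint(\bar{\mathsf L}-\mathsf L_{\boldsymbol z})\,p_{\mathsf L_{\boldsymbol z},\lambda}(\mathsf L_{\boldsymbol z})\,\mathrm dQ\,\mathrm dP_{\boldsymbol Z}(\boldsymbol z).\tag{4}$$
The function $\mathsf G$ is the *generalization curve* of the problem.

An inequality is said to hold *universally* if it holds in every learning problem for which the factors involved are admissible.

All sharpness claims are proved within a small class of regression problems. A problem is *elementary* if $\mathcal M$ is a finite subset of $[0,\infty)^2$, $h(\boldsymbol\theta,x)=\theta_1+\theta_2x$, $\ell$ is the absolute error, the labels are zero, and the patterns are independent and identically distributed Bernoulli variables. The sample size $n\ge1$ is arbitrary but fixed.

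**Definition 4 (Attainable function).** A continuous function on a compact set $\mathcal S\subset(0,\infty)$ is *attainable* if it is a uniform limit on $\mathcal S$ of positive multiples of generalization curves of elementary problems.

## IV. Comparison Through the Dual Problem

Two lemmas prepare the main result of this section. The first removes the data distribution. Define
$$\mathsf J_s(L,L')\triangleq\int(L'-L)\big(p_{L,s}(L)-p_{L',s}(L')\big)\,\mathrm dQ.\tag{5}$$

**Lemma 2.** *Let $\sigma$ be a finite signed measure with compact support in $(0,\infty)$. If $\int\mathsf J_s(L,L')\,\mathrm d\sigma(s)\ge0$ for all simple pairs $(Q,L)$ and $(Q,L')$, then $\int\mathsf G\,\mathrm d\sigma\ge0$ universally.*

*Proof:* See Appendix B-A. ∎

The second lemma turns increments of the function in (3) into generalization curves.

**Lemma 3.** *Let $(Q,L)$ be simple and let $\mathcal S\subset(0,\infty)$ be compact. For $1\le j\le m$, let $c_j\ge0$ and $a_j<b_j\le\infty$, with $p_{L,s}(a_j)<\infty$ for all $s\in\mathcal S$. Then*
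$$s\mapsto\sum_{j=1}^mc_j\big(p_{L,s}(a_j)-p_{L,s}(b_j)\big)\tag{6}$$
*is attainable on $\mathcal S$, where $p_{L,s}(\infty)=0$.*

*Proof:* See Appendix B-B. ∎

**Theorem 1.** *Let $\lambda>0$, and let $\rho$ be a finite nonnegative measure with compact support in $(0,\infty)$. If $\bar v<\infty$, assume that this support lies in $[\lambda,\infty)$. The following statements are equivalent.*

1. *The inequality $\int\mathsf G\,\mathrm d\rho\le\mathsf G(\lambda)$ holds universally.*
2. *It holds in all elementary problems.*
3. *For every simple pair $(Q,L)$, the function*
$$\Delta_L(x)\triangleq p_{L,\lambda}(x)-\int p_{L,s}(x)\,\mathrm d\rho(s)\tag{7}$$
*is nonincreasing on the interval $\mathcal I_L$ where $p_{L,\lambda}$ is finite.*

*Proof:* By Lemma 1, all terms in (7) are finite on $\mathcal I_L$. Statement 1 implies statement 2, which implies statement 3 by Lemma 3.

Assume statement 3. For a simple pair, the dual objective
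$$\mathsf W_s(L,\beta)\triangleq\beta+s\int f^*\Big(-\frac{\beta+L}{s}\Big)\mathrm dQ$$
is convex in $\beta$ and stationary at $N_L(s)$. It is therefore minimized there, as in [1, Theorem 2] and [11]. Let
$$\Psi(L)\triangleq\mathsf W_\lambda(L,N_L(\lambda))-\int\mathsf W_s(L,N_L(s))\,\mathrm d\rho(s).$$
Fix simple pairs $(Q,L)$ and $(Q,L')$, and put $\tau=N_{L'}(\lambda)-N_L(\lambda)$. Both $L$ and $L'+\tau$ lie in $\mathcal I_L$ almost surely. The function
$$B(x)\triangleq\lambda f^*\Big(-\frac{N_L(\lambda)+x}{\lambda}\Big)-\int sf^*\Big(-\frac{N_L(s)+x}{s}\Big)\mathrm d\rho(s)$$
has derivative $-\Delta_L$, so it is convex on $\mathcal I_L$.

In $\Psi(L')$, replace every dual minimizer $N_{L'}(s)$ by $N_L(s)+\tau$. The term at $\lambda$ is unchanged, and the subtracted terms cannot decrease. With $|\rho|$ denoting the mass of $\rho$, this gives
$$\begin{aligned}
\Psi(L')-\Psi(L)&\ge(1-|\rho|)\tau+\int\big(B(L'+\tau)-B(L)\big)\mathrm dQ\\
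&\ge(1-|\rho|)\tau-\int\Delta_L(L)\,(L'+\tau-L)\,\mathrm dQ\\
&=-\int\Delta_L(L)\,(L'-L)\,\mathrm dQ,
\end{aligned}\tag{8}$$
because $\int\Delta_L(L)\,\mathrm dQ=1-|\rho|$. Adding (8) to the same inequality with $L$ and $L'$ exchanged yields
$$\mathsf J_\lambda(L,L')\ge\int\mathsf J_s(L,L')\,\mathrm d\rho(s).$$
Statement 1 now follows from Lemma 2. ∎

The choice $\rho=0$ gives $\mathsf G\ge0$, which for the Gibbs algorithm is known from [6].

## V. Analysis of Two Regularization Factors

For $r>1$, let $\Gamma^\downarrow_f(r)$ and $\Gamma^\uparrow_f(r)$ be the least constants for which
$$\mathsf G(\lambda/r)\le\Gamma^\downarrow_f(r)\,\mathsf G(\lambda)\qquad\text{and}\qquad\mathsf G(r\lambda)\le\Gamma^\uparrow_f(r)\,\mathsf G(\lambda)\tag{9}$$
hold universally. The value $\infty$ means that no constant works. Rescaling the loss shows that neither constant depends on $\lambda$.

Let $\mathcal K_r$ be the set of reals $\kappa$ for which $(1,1)$ lies in the convex hull of the planar curve $y\mapsto(\phi(y),\phi(ry-\kappa))$. Here and in the next theorem, $y$ ranges over the interval on which both coordinates are finite.

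**Theorem 2.** *Let $r>1$.*

1. *$\Gamma_f^\downarrow(r)$ is the least $C$ such that $C\phi(y)-\phi(ry-\kappa)$ is nondecreasing in $y$ for all $\kappa\in\mathcal K_r$. Likewise, $\Gamma_f^\uparrow(r)$ is the least $C$ such that $C\phi(ry-\kappa)-\phi(y)$ is nondecreasing for all $\kappa\in\mathcal K_r$. Both constants are already optimal for elementary problems.*
2. *Both constants exceed one. If $\bar v=\infty$, then $\Gamma^\uparrow_f(r)=\infty$. If $\bar v<\infty$, then $\Gamma^\downarrow_f(r)=\infty$.*
3. *If $\dot f$ is concave, then the remaining constant is*
$$\Gamma^\downarrow_f(r)=r\sup_{y\ge0}\frac{\dot\phi(ry)}{\dot\phi(y)}\qquad\text{if }\bar v=\infty,\tag{10}$$
$$\Gamma^\uparrow_f(r)=\frac1r\sup_{v>0}\frac{\dot\phi(\bar v-v)}{\dot\phi(\bar v-rv)}\qquad\text{if }\bar v<\infty,\tag{11}$$
*with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.*

*Proof:* See Appendix C. ∎

Hence, no divergence satisfying Assumption (a) guarantees that more regularization reduces the generalization error. A divergence may rule out an abrupt rise as $\lambda$ decreases, or an abrupt rise as $\lambda$ increases, but never both.

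Table I evaluates the constants. The entries for power divergences follow from (1). For the Jeffreys divergence, $\dot\phi(y)\sim e^{y-1}$ as $y\to\infty$. For the Jensen–Shannon divergence, $\dot\phi(\bar v-v)=1/(4\sinh^2(v/2))$.

**Table I. Best constants in (9).**

| Divergence | $\dot f(x)$ | $\Gamma_f^\downarrow(r)$ | $\Gamma_f^\uparrow(r)$ |
|---|---|---|---|
| Pearson $\chi^2$ | $x-1$ | $r$ | $\infty$ |
| Power, $1<\alpha\le2$ | $\frac{x^{\alpha-1}-1}{\alpha-1}$ | $r^{1/(\alpha-1)}$ | $\infty$ |
| Relative entropy | $\log x$ | $\infty$ | $\infty$ |
| Jeffreys | $\log x+1-1/x$ | $\infty$ | $\infty$ |
| Jensen–Shannon | $\log\frac{2x}{1+x}$ | $\infty$ | $\infty$ |
| Hellinger | $2(1-x^{-1/2})$ | $\infty$ | $r^2$ |
| Reverse relative entropy | $1-1/x$ | $\infty$ | $r$ |
| Power, $\alpha<1$ | $\frac{x^{\alpha-1}-1}{\alpha-1}$ | $\infty$ | $r^{1/(1-\alpha)}$ |

The last row shows that monotonicity, although impossible, is approached as $\alpha\to-\infty$.

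## VI. Exact Characterization of the Generalization Curves

Consider the power divergence of order $\alpha$ and a compact interval $\mathcal S\subset(0,\infty)$ of admissible factors. For $\alpha\ne1$, let $[t_0,t_1]$ be the image of $\mathcal S$ under $\lambda\mapsto t=\lambda^{k}$. Associate with each function $g$ on $\mathcal S$ the function
$$H_g(t)\triangleq t\,g(t^{\alpha-1}),\qquad t\in[t_0,t_1].\tag{12}$$
Let $\mathcal C_\alpha$ be the uniformly closed convex hull of the functions attainable on $\mathcal S$. Every universal inequality $\int_{\mathcal S}\mathsf G\,\mathrm d\sigma\ge0$ is satisfied by all elements of $\mathcal C_\alpha$.

**Theorem 3.** *Let $g:\mathcal S\to[0,\infty)$ be continuous.*

1. *If $\alpha\le2$ and $\alpha\ne1$, then $H_{\mathsf G}$ is universally nondecreasing. Conversely, $g$ is attainable whenever $H_g$ is nondecreasing.*
2. *If $\alpha=1$, then $g$ is attainable.*
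3. *If $2<\alpha<3$, then the function*
$$t\mapsto\int_{t_0}^t(t-s)^{\alpha-3}H_{\mathsf G}(s)\,\mathrm ds\tag{13}$$
*is universally nondecreasing. Conversely, $g\in\mathcal C_\alpha$ whenever (13), with $H_g$ in place of $H_{\mathsf G}$, is nondecreasing.*
4. *If $\alpha\ge3$, then $g\in\mathcal C_\alpha$.*

*Proof:* See Appendix D-A. ∎

The monotonicity of (13) says that the Riemann–Liouville derivative of $H_{\mathsf G}$ of order $3-\alpha$ is a nonnegative measure. The converse statements show that, for each $\alpha$, every universal linear inequality follows from $\mathsf G\ge0$ and the stated condition.

For the Gibbs algorithm, the multiplicative constant in Definition 4 can be removed. The proof of Lemma 3 allows it to be an integer $A$. Replacing $Q$ by $Q^{\otimes A}$ and summing the $A$ risks multiplies $\mathsf G$ by $A$. Thus, actual generalization curves of the Gibbs algorithm are dense among the nonnegative continuous functions on $\mathcal S$.

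The last result identifies the property of $f$ responsible for this freedom.

**Definition 5 (Doubling condition).** Let $\dot f$ be concave. The function $f$ satisfies the *doubling condition* if
$$\limsup_{y\to\infty}\frac{\dot\phi(2y)}{\dot\phi(y)}<\infty\ \text{ when }\bar v=\infty,\qquad\limsup_{v\to0^+}\frac{\dot\phi(\bar v-v)}{\dot\phi(\bar v-2v)}<\infty\ \text{ when }\bar v<\infty.$$

**Theorem 4.** *Let $\dot f$ be concave.*

1. *If the doubling condition fails, then every nonnegative function on every finite set of factors is attainable.*
2. *If it holds, then there are $r>1$ and $C<\infty$, depending only on $f$, such that for all $\lambda>0$, universally,*
$$\mathsf G(\lambda)\le C\big(\mathsf G(\lambda/r)+\mathsf G(r\lambda)\big).\tag{14}$$

*Proof:* See Appendix D-B. ∎

The relative entropy and the Jeffreys divergence fall under the first case. All other entries of Table I fall under the second. In particular, Jensen–Shannon regularization admits no inequality of the form (9), yet it obeys the three-factor inequality (14).

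## VII. Conclusions

The dual of the ERM-$f$DR problem yields sharp comparisons between generalization errors at different regularization factors. The constants depend on $f$ and the ratio of the factors, but not on the data distribution, the sample size or the reference measure. Within the power family, the set of valid linear inequalities changes form at the orders $1$, $2$ and $3$.

The converse results describe shapes up to a positive multiple, except for the Gibbs algorithm. For $\alpha>2$, they determine the closed convex hull of the attainable functions on an interval. The attainable set itself is not determined in that range.

## Appendix A. Preliminaries

*Proof of Lemma 1:* Since $\phi$ is strictly increasing where it is positive and finite,
$$Y<Y'\ \ Q\text{-a.s. and }\int\phi(Y)\,\mathrm dQ=1\quad\Longrightarrow\quad\int\phi(Y')\,\mathrm dQ>1.\tag{15}$$
If the bound in statement 1 failed, the arguments of $\phi$ for $L$ and $L'$ would be strictly ordered, contradicting (15).

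In statement 2, the map $\beta\mapsto\int\phi(-(\beta+L)/\lambda)\,\mathrm dQ$ is finite and continuous on an open interval. Its limits at the two ends are $\infty$ and $0$, so it takes the value one. By (15), it crosses this value strictly. Joint continuity in $(\beta,\lambda)$ then gives the continuity of $N_L$.

For statement 3, put $\zeta(\lambda)=N_L(\lambda)+\lambda\bar v$. The argument of $\phi$ is $\bar v-(\zeta(\lambda)+L)/\lambda$, and $\zeta(\lambda)+L>0$ almost surely. If $s>\lambda$ and $\zeta(s)\le\zeta(\lambda)$, the two arguments are strictly ordered, again contradicting (15). ∎

## Appendix B. Proofs of Section IV

### A. Proof of Lemma 2

Fix $\varepsilon>0$ and a finitely valued $L'$ with $\|L'-\bar{\mathsf L}\|_\infty\le\varepsilon$. For a given $\boldsymbol z$, let $L_i$ be finitely valued functions converging uniformly to $\mathsf L_{\boldsymbol z}$.

At every admissible $s$, Lemma 1 gives $p_{L_i,s}(L_i)\to p_{\mathsf L_{\boldsymbol z},s}(\mathsf L_{\boldsymbol z})$ almost surely. By Scheffé's lemma, the convergence also holds in $L^1(Q)$. Since $|\mathsf J_s(L,L')|\le2\|L-L'\|_\infty$, bounded convergence yields
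$$\int\mathsf J_s(\mathsf L_{\boldsymbol z},L')\,\mathrm d\sigma(s)\ge0$$
for almost every $\boldsymbol z$. Moreover, (4) and (5) give
$$\int\mathsf J_s(\mathsf L_{\boldsymbol z},L')\,\mathrm dP_{\boldsymbol Z}-\mathsf G(s)=\iint(L'-\bar{\mathsf L})\big(p_{\mathsf L_{\boldsymbol z},s}(\mathsf L_{\boldsymbol z})-p_{L',s}(L')\big)\mathrm dQ\,\mathrm dP_{\boldsymbol Z},$$
whose absolute value is at most $2\varepsilon$. Integrating against $\sigma$ and letting $\varepsilon\to0$ proves the claim. ∎

### B. Proof of Lemma 3

Attainability is preserved by uniform limits, so it suffices to treat finite $b_j$. Adding one constant to $L$ and to all $a_j,b_j$ leaves (6) unchanged. These quantities may therefore be assumed nonnegative.

Put $d_j=b_j-a_j$ and $w_j=c_j/(nd_j)$. Build an elementary problem as follows.

- For each value $x$ of $L$, give the model $(x,0)$ the mass $(1-\varepsilon\sum_jw_j)\,Q(L=x)$.
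- For each $j$, give the model $(a_j,nd_j)$ the mass $\varepsilon w_j$.
- Let each pattern equal one with probability $\delta$.

The models of the first kind have deterministic empirical risk and contribute zero to (4). The $j$th model of the second kind has empirical risk $a_j+d_jM$, where $M$ is binomial with parameters $(n,\delta)$.

As $\varepsilon\to0$, the normalization function converges to $N_L(s)$, uniformly in $M$ and $s\in\mathcal S$. Indeed, for small $\eta>0$, evaluate the normalization integral at $N_L(s)-\eta$ and $N_L(s)+\eta$. By (15) and compactness, its values lie on opposite sides of one for all sufficiently small $\varepsilon$.

The generalization error thus reduces to a sum of covariances, a form familiar from [12]:
$$\frac{\mathsf G(s)}\varepsilon\longrightarrow\sum_jw_jd_j\,\mathbb E\big[(n\delta-M)\,p_{L,s}(a_j+d_jM)\big]$$
uniformly on $\mathcal S$. Each expectation equals $n\delta\,(p_{L,s}(a_j)-p_{L,s}(b_j))+O(\delta^2)$, also uniformly. Dividing by $\delta$ and letting $\delta\to0$ gives (6). ∎

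## Appendix C. Proof of Theorem 2

Consider the factors $1$ and $r$. For a simple pair, put $y=-(N_L(r)+x)/r$ and $\kappa=N_L(1)-N_L(r)$. Then
$$p_{L,r}(x)=\phi(y),\qquad p_{L,1}(x)=\phi(ry-\kappa).\tag{16}$$
The two normalization equations express $(1,1)$ as a convex combination of points of the curve defining $\mathcal K_r$. Conversely, any such combination defines a simple pair. Hence $\mathcal K_r$ is exactly the set of values of $N_L(1)-N_L(r)$ over simple pairs. It has three properties.

First, $0\in\mathcal K_r$, as a constant $L$ shows.

Second, $\sup\mathcal K_r=(r-1)\bar v$. The upper bound follows from Lemma 1. For the lower bound, take $0<b<\bar v$. Let $L=0$ with probability $1/\phi(b)$, and let $L=A$ otherwise. As $A\to\infty$, $N_L(s)\to-sb$, so $\kappa\to(r-1)b$.

Third, $\mathcal K_r\subseteq[0,\infty)$ if $\phi$ is convex. Indeed, convexity gives $\phi(ry)\ge1+r(\phi(y)-1)$. Thus $\int\phi(Y)\,\mathrm dQ=1$ implies $\int\phi(rY)\,\mathrm dQ\ge1$, which forces $\kappa\ge0$. In this case $N_L$ is nonincreasing. The opposite monotonicity asserted in [1, Theorem 3] therefore does not hold here, and it is not used.

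*Statements 1 and 2.* By Lemma 3 and (16), the monotonicity conditions in statement 1 are necessary, even for elementary problems. The functions in these conditions vanish at $-\infty$, so they must be nonnegative.

Taking $y=0$ in the second condition gives $\Gamma_f^\uparrow(r)\ge1/\phi(-\kappa)$ for all $\kappa\in\mathcal K_r\cap(0,\infty)$. This exceeds one, and it is unbounded if $\bar v=\infty$. Taking $\kappa=0$ in the first condition gives $\Gamma_f^\downarrow(r)\ge\phi(ry)/\phi(y)$ for $0<y<\bar v/r$. This exceeds one, and it is unbounded if $\bar v<\infty$.

Sufficiency follows from Theorem 1 with $\rho$ a point mass. The only case that theorem does not cover is $\Gamma_f^\downarrow$ with $\bar v<\infty$, where no finite $C$ meets the necessary condition.

*Statement 3.* Here $\dot\phi$ is nondecreasing and right-continuous. If $\bar v=\infty$, the first condition reads $r\dot\phi(ry-\kappa)\le C\dot\phi(y)$. The worst case is $\kappa=0$, and $\dot\phi(ry)\le\dot\phi(y)$ for $y<0$. This gives (10).

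If $\bar v<\infty$, the second condition reads $\dot\phi(y)\le Cr\dot\phi(ry-\kappa)$. The worst case is the limit $\kappa\uparrow(r-1)\bar v$. Setting $y=\bar v-v$ gives (11). ∎

## Appendix D. Proofs of Section VI

### A. Proof of Theorem 3

For $\alpha\ne1$ and a simple pair, put $t=\lambda^k$ and $\zeta(t)=\lambda-N_L(\lambda)/k$. By (1), wherever the left side of the first identity is finite,
$$t\,p_{L,\lambda}(kx)=(\zeta(t)-x)_+^k,\qquad\int\big(\zeta(t)-L/k\big)_+^k\,\mathrm dQ=t.\tag{17}$$

*Statement 1.* Equations (10) and (11) give $\Gamma_f^\downarrow(r)=r^k$ for $1<\alpha\le2$, and $\Gamma_f^\uparrow(r)=r^{-k}$ for $\alpha<1$. In both cases, $H_{\mathsf G}$ is nondecreasing in $t$.

For the converse, fix $\eta>0$ and an integer $m$ with $m\eta>t_1$. For large $A$ and $0\le j<m$, put $a_j=aA^{-j}$. Give the risk value $-ka_j$ the mass $q_j=\eta a_j^{-k}$, where $a>0$ is chosen so that $\sum_jq_j<1$. Its contribution to the integral in (17) is
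$$\xi_j(t)=q_j\,t\,p_{L,\lambda}(-ka_j)=\eta\,\big(1+\zeta(t)/a_j\big)_+^k.$$
At $\zeta=0$ these contributions sum to $m\eta>t$. Hence $k\zeta(t)<0$ and $0\le\xi_j\le\eta$. Place the remaining mass at a risk value so large that it contributes at most $1/A$ whenever $k\zeta<0$.

The numbers $|\zeta(t)|/a_j$ grow by the factor $A$ with $j$, so at most one lies in $(A^{-1/2},A^{1/2})$. As $A\to\infty$, those below this interval give $\xi_j=\eta-o(1)$, and those above it give $\xi_j=o(1)$. Since $\sum_j\xi_j=t-o(1)$,
$$\xi_j(t)\longrightarrow\min\{(t-j\eta)_+,\eta\}$$
uniformly on $[t_0,t_1]$.

By Lemma 3, $g$ is attainable whenever $H_g$ is a nonnegative combination of these ramps. As $\eta\to0$, such combinations approximate every nonnegative, nondecreasing, continuous function on $[t_0,t_1]$.

*Statement 2.* Let $L$ be binomial with parameters $(m,1/2)$ under $Q$. With $u=1/(1+e^{1/\lambda})$,
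$$Q(L=j)\,p_{L,\lambda}(j)=\binom mju^j(1-u)^{m-j}.$$
By Lemma 3, all Bernstein polynomials in $u$ with nonnegative coefficients are attainable. Bernstein's approximation theorem proves the statement.

*Statement 3, necessity.* Here $1/2<k<1$. Put $\gamma=3-\alpha\in(0,1)$, so that $\gamma-1=1-1/k$. Define
$$U(x)=x^{\gamma-1}\mathbb 1_{x>0},\qquad V(x)=x^{-\gamma}\mathbb 1_{x>0},\qquad K_\varepsilon(x)=\frac{\sin\pi\gamma}{\pi}\,\frac{\varepsilon^\gamma\,\mathbb 1_{x>\varepsilon}}{x(x-\varepsilon)^\gamma}.$$
The integrable kernel $K_\varepsilon$ is the density of the position of a stable subordinator on first passing $\varepsilon$; see [13]. The beta integral gives
$$V*U=\frac{\pi}{\sin\pi\gamma}\mathbb 1_{(0,\infty)},\qquad U*K_\varepsilon=U\,\mathbb 1_{(\varepsilon,\infty)}.\tag{18}$$
For the second identity, substitute $x=1/y$ in $\int U(t-x)K_\varepsilon(x)\,\mathrm dx$.

Fix a simple pair and $x\in\mathbb R$. Let $T(\zeta)=\int(\zeta-L/k)_+^k\,\mathrm dQ$. Let $w_x(s)=(\zeta(s)-x)^{k-1}$ if $\zeta(s)>x$, and $w_x(s)=0$ otherwise. By (17), $\zeta(s)>x$ exactly when $s>T(x)$. In that case,
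$$w_x(s)=U(s-T(x))\,R(s)^{1-\gamma},\qquad R(s)\triangleq\frac{T(\zeta(s))-T(x)}{(\zeta(s)-x)^k}.$$

The function $R$ is nondecreasing. To see this, put $d=\zeta(s)-x$, which increases with $s$, and $e=x-L/k$. Then $R(s)$ is the $Q$-average of
$$(1+e/d)_+^k-(e/d)_+^k.$$
For $e<0$, this is clearly nondecreasing in $d$. For $e\ge0$, it is nondecreasing because $(1+u)^k-u^k$ decreases in $u$ when $k<1$.

It follows from (18) that, for $t_0+\varepsilon<t\le t_1$,
$$\int_{t_0}^{t-\varepsilon}w_x(s)K_\varepsilon(t-s)\,\mathrm ds\le w_x(t).$$
Since $(\zeta(s)-x)_+^k=k\int_x^\infty w_{x'}(s)\,\mathrm dx'$, Tonelli's theorem shows that
$$x\mapsto(\zeta(t)-x)_+^k-\int_{t_0}^{t-\varepsilon}(\zeta(s)-x)_+^kK_\varepsilon(t-s)\,\mathrm ds$$
is nonincreasing. By (17), this is statement 3 of Theorem 1, with $\rho$ the image of $(s/t)K_\varepsilon(t-s)\mathbb 1_{s\ge t_0}\,\mathrm ds$ under $s\mapsto s^{1/k}$.

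Extend $H=H_{\mathsf G}$ by zero to the left of $t_0$. Theorem 1 and $\mathsf G\ge0$ give $H-H*K_\varepsilon\ge0$ on $(-\infty,t_1]$. By (18),
$$V*H*(U\mathbb 1_{(0,\varepsilon]})=V*U*(H-H*K_\varepsilon)$$
is nondecreasing there. The function $V*H$ is continuous because $H$ is bounded. Dividing by $\int_0^\varepsilon U$ and letting $\varepsilon\to0$ shows that $V*H$, which is (13), is nondecreasing.

*Statement 3, converse, and statement 4.* Let $\alpha>2$ and $\tau>0$. Give the risk value $-kA$ the mass $q=\tau A^{-k}$, and give the value $0$ the remaining mass. Equation (17) becomes
$$t=\tau(1+\zeta/A)_+^k+(1-q)\zeta_+^k.$$
Hence $\zeta(t)_+^k\to(t-\tau)_+$ uniformly as $A\to\infty$. Apply Lemma 3 to the levels $0$ and $kb$, with $b>0$. It shows that $g$ is attainable when $H_g(t)=E_b(t-\tau)$, where
$$E_b(x)\triangleq x_+-\big(x_+^{1/k}-b\big)_+^k.$$
By Riemann approximation, $g\in\mathcal C_\alpha$ whenever $H_g=E_b*\omega$, with $\omega$ continuous, nonnegative and compactly supported in $(0,\infty)$.

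For $x>0$,
$$0\le E_b(x)/b\le x^{2-\alpha},\qquad\lim_{b\to0}E_b(x)/b=k\,x^{2-\alpha}.\tag{19}$$
If $\alpha\ge3$, Fatou's lemma gives $\int_0^{t_1}E_b/b\to\infty$. By the bound in (19), the normalized kernels $E_b/\int_0^{t_1}E_b$ on $[0,t_1]$ concentrate at zero. Thus $g\in\mathcal C_\alpha$ whenever $H_g$ is the restriction of some $\omega$. This proves statement 4.

If $2<\alpha<3$, dominated convergence in (19) shows that $g\in\mathcal C_\alpha$ whenever $H_g=U*\omega$. Now suppose that $V*H_g$ is nondecreasing, with $H_g$ extended by zero to the left. By (18), $H_g=U*\Pi$ almost everywhere on $[t_0,t_1]$, for a finite nonnegative measure $\Pi$ on that interval.

For $\theta<1$ close to one, $t\mapsto H_g(t_1-\theta(t_1-t))$ has the same form on an interval $[t_0',t_1]$ with $0<t_0'<t_0$. Convolving it with a continuous probability density supported in $[0,\eta]$ produces a function of the form $U*\omega$. Letting $\eta\to0$ and then $\theta\to1$ gives uniform convergence to $H_g$ on $[t_0,t_1]$. ∎

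### B. Proof of Theorem 4

If $\bar v<\infty$, rescale $f$ and $\lambda$ so that $\bar v=1$, and write
$$\varphi(v)=\phi(1-v),\qquad w(v)=\dot\phi(1-v),\qquad v>0.$$
Both functions are nonincreasing, $\varphi(1)=1$, and $w>0$ wherever $\varphi>0$.

*Statement 1.* Let $\lambda_1>\dots>\lambda_m$, and choose $r>1$ with $\lambda_i\ge r^3\lambda_{i+1}$ for all $i<m$. It suffices to construct, for each small $\varepsilon>0$, one simple pair and functions $e_1,\dots,e_m$ of the form (6) such that
$$e_j(\lambda_j)>0,\qquad e_j(\lambda_i)\le(\lambda_1/\lambda_m)\,\varepsilon\,e_j(\lambda_j)\quad\text{for }i\ne j.\tag{20}$$
Indeed, $\sum_jg(\lambda_j)\,e_j/e_j(\lambda_j)$ is then attainable by Lemma 3, and it tends to $g$ as $\varepsilon\to0$.

**Case 1: $\bar v=\infty$.** For $y>0$, convexity gives
$$\frac{\dot\phi(2y)}{\dot\phi(y)}\le\frac{\phi(4y)}{2(\phi(y)-1)}.$$
Failure of the doubling condition therefore makes $\phi(4y)/\phi(y)$ unbounded as $y\to\infty$. Consequently, there are arbitrarily large $b$ with $\phi(b/r)\le\varepsilon\phi(b)$.

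Choose such numbers $b_1,\dots,b_m$ successively, and set
$$x_j=-r\lambda_jb_j,\qquad\beta_i=(r-1)\lambda_ib_i,\qquad y_{ij}=-(\beta_i+x_j)/\lambda_i.$$
Then $y_{jj}=b_j$, and $y_{ij}\le b_j/r$ for $i<j$. Taking each $b_i$ large enough also ensures $y_{ij}\le0$ for $i>j$. Hence $\phi(y_{ij})\le\varepsilon\phi(b_j)$ for $i\ne j$, and $\phi(b_j)\ge1/\varepsilon$.

Choose a further value $x_0$ so large that $\phi(y_{i0})\le\varepsilon$ for all $i$. The linear system
$$\sum_{j=1}^m\frac{\phi(y_{ij})-\phi(y_{i0})}{\phi(b_j)}\,u_j=1-\phi(y_{i0}),\qquad1\le i\le m,$$
has matrix $I+O(\varepsilon)$, so its solution satisfies $u_j=1+O(\varepsilon)$. Give $x_j$ the mass $u_j/\phi(b_j)$, and give $x_0$ the remaining mass, which is positive. The system then says that $N_L(\lambda_i)=\beta_i$ for all $i$. The functions $e_j(s)=p_{L,s}(x_j)$ satisfy (20).

**Case 2: $\bar v=1$.** Write $\zeta_i=N_L(\lambda_i)+\lambda_i$, so that $p_{L,\lambda_i}(x)=\varphi((\zeta_i+x)/\lambda_i)$. A simple pair with values $x_0>x_1>\dots>x_m>0$ is constructed so that, for $1\le j\le m$,
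$$w(r^3x_j/\lambda_j)<\varepsilon\,w(r^2x_j/\lambda_j),\qquad0<\zeta_j<(r-1)x_j,\qquad\frac{\zeta_i}{\lambda_i}>\frac{r^3x_j}{\lambda_j}\ \text{ for }i<j.\tag{21}$$

Start with a single value $x_0>\lambda_1$. Suppose that (21) holds for all indices below $j$ and that $\int\varphi(L/\lambda_j)\,\mathrm dQ<1$. Both are true at the start, where $j=1$. Since the doubling condition fails, arbitrarily small $x_j$ satisfy the first inequality in (21).

Add such a value with mass $q$, multiplying the previous masses by $1-q$. Choose $q$ so that $\zeta_j=(r-1)x_j/2$. This is possible for small $x_j$, because the previous normalization integral at this $\zeta_j$ is below one, while $\varphi((\zeta_j+x_j)/\lambda_j)\to\infty$ as $x_j\to0$. The same facts show that $q\to0$.

The earlier $\zeta_i$ are positive, so the added term tends to zero uniformly near each of them. They therefore change by $o(1)$, and (21) holds up to index $j$ when $x_j$ is small enough. If $j<m$, then $L/\lambda_{j+1}>(\zeta_j+L)/\lambda_j$, which gives $\int\varphi(L/\lambda_{j+1})\,\mathrm dQ<1$. This completes the induction.

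Put $\delta_j=(r^2-r)x_j$ and $e_j(s)=p_{L,s}(x_j)-p_{L,s}(x_j+\delta_j)$. Then
$$\lambda_i\,e_j(\lambda_i)=\int_{x_j}^{x_j+\delta_j}w\Big(\frac{\zeta_i+x}{\lambda_i}\Big)\mathrm dx.$$
The argument of $w$ is at most $r^2x_j/\lambda_j$ if $i=j$, and at least $r^3x_j/\lambda_j$ if $i\ne j$. Hence (21) implies (20).

*Statement 2.* If $\bar v=\infty$, then (10) gives $\Gamma_f^\downarrow(2)<\infty$, and (14) follows. Let $\bar v=1$.

For finitely valued $L$ and $L'$, put $D=L'-L$ and $L_\tau=L+\tau D$, with $0\le\tau\le1$. By Lemma 1, $N_{L_\tau}(s)$ is Lipschitz in $\tau$. The function $\phi$ is locally Lipschitz on $(-\infty,1)$ and differentiable outside a countable set. Thus, for almost every $\tau$,
$$\partial_\tau\,p_{L_\tau,s}(L_\tau)=-\frac1s\,w(v_s)\big(D+\partial_\tau N_{L_\tau}(s)\big),\qquad v_s\triangleq1+\frac{N_{L_\tau}(s)+L_\tau}{s}.$$
The left side has $Q$-integral zero. Hence $-\partial_\tau N_{L_\tau}(s)$ is the mean of $D$ under the weight $w(v_s)$, and
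$$\mathsf J_s(L,L')=\frac1s\int_0^1\mathsf E_s\,\mathrm d\tau,\qquad\mathsf E_s\triangleq\min_{\mu\in\mathbb R}\int(D-\mu)^2w(v_s)\,\mathrm dQ.\tag{22}$$
For smooth $f$, this weight is proportional to the density of the measure $P^{(s)}$ in [1, Theorem 3].

Use the subscripts $-,0,+$ for the factors $\lambda/r,\lambda,r\lambda$. By Lemma 2 and (22), it suffices to bound $\mathsf E_0$ by a multiple of $\mathsf E_-+\mathsf E_+$ that depends only on $f$.

Choose $r\in(1,2]$ with $\varphi(r^3)>0$. The doubling condition gives a constant $C_1$ such that $w(v)\le C_1w(rv)$ for $0<v\le r^2$. Since $\mathcal K_r\subseteq[0,r-1]$ by Appendix C,
$$rv_+-(r-1)\le v_0\le rv_+,\qquad v_-\le rv_0.$$
Let $\mathcal A=\{v_+\le r\}$. These inequalities imply
$$w(v_0)\le C_1w(v_-)\ \text{ and }\ w(v_+)\le C_1^2w(v_-)\quad\text{on }\mathcal A,\tag{23}$$
$$w(v_0)\le w(v_+)\le w(1)\quad\text{outside }\mathcal A.\tag{24}$$

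Normalization gives $\int_{\mathcal A}\varphi(v_+)\,\mathrm dQ\ge1-\varphi(r)>0$. For $v\le r$,
$$\varphi(v)\le\varphi(r)+r\,w(v)\le\Big(\frac{\varphi(r)}{w(r)}+r\Big)w(v).$$
Therefore $\int_{\mathcal A}w(v_+)\,\mathrm dQ\ge c$, for some $c>0$ depending only on $f$.

Let $\mu_\pm$ be the minimizers defining $\mathsf E_\pm$. By (23),
$$c\,(\mu_+-\mu_-)^2\le2\int_{\mathcal A}\big((D-\mu_+)^2+(D-\mu_-)^2\big)w(v_+)\,\mathrm dQ\le2\mathsf E_++2C_1^2\mathsf E_-.$$
Taking $\mu=\mu_-$ in $\mathsf E_0$ and using (23) and (24) gives
$$\mathsf E_0\le C_1\mathsf E_-+2\mathsf E_++2w(1)(\mu_+-\mu_-)^2.$$
The last two inequalities yield the required bound, and (14) follows. ∎
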